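# Neural networks, emergence, and matrix multiplication: How large must a model be to learn non-ergodic dynamics in context?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At what size does a neural network become able to learn a dynamical system in context? Ziemann, Matni and Pappas proposed that emergence comes from a lack of ergodicity, and studied the idea for linear predictors. We prove a form of their proposal for generative networks of any depth, attention and normalization included, and we locate the threshold. Let each token be a batch of $d$ states of an unknown noisy orthogonal system in $\mathbb R^d$, with $d$ large and the context length fixed. Over long horizons, no network with $d^{\omega-\varepsilon}$ neurons improves, to leading order, on the cross-entropy of a model that ignores its input. A network with $d^{\omega+\varepsilon}$ parameters has bounded loss per token at every horizon. Here $\omega$ is the exponent of matrix multiplication. The cause is that long horizons reward only exact computation. For a class of systems with hidden state we also determine the whole loss curve. It is an integer staircase, the same for all the usual smooth activations, and its last step lies exactly at the border rank of a tensor.

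## 1 Introduction

Some abilities of language models are reported to be absent in small models and to appear abruptly as the parameter count grows (Wei et al., 2022). It is disputed whether these jumps are real or are produced by the choice of metric (Schaeffer et al., 2023). Ziemann, Matni and Pappas (2024) suggested a mechanism that would make them real. On non-ergodic data, the loss per token may diverge with the sequence length unless the model exceeds a critical size.

They studied predictors that are linear in the past, and left open the cases of nonlinear models, attention and in-context learning. These cases need a different argument. A nonlinear model can read the system off its context, so it need not store the system in its weights. We show that a threshold exists nonetheless, and that it is set by the cost of the computation.

We use their two risks. For a family $\mathscr P$ of laws of token sequences $Y_{1:T}$ and a class $\mathscr F$ of models, let

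$$
\mathsf K_T(\mathscr F,\mathscr P)=\inf_{\mathsf Q\in\mathscr F}\sup_{\mathsf P\in\mathscr P}\mathrm d_{\mathsf{KL}}(\mathsf P\,\|\,\mathsf Q),\qquad
\ell_T(\mathscr F,\mathscr P)=\inf_{\hat Y\in\mathscr F}\sup_{\mathsf P\in\mathscr P}\sum_{t=1}^T\mathbf E_{\mathsf P}\big\|\mathbf E_{\mathsf P}[Y_t\mid Y_{1:t-1}]-\hat Y_t\big\|^2 .
$$

The first is the excess cross-entropy of a generative model, and the second is the excess squared error of a point predictor. A class is *stable* if its risk is $O(T)$. One model must serve every task, so any adaptation takes place in context.

A *network* is a finite list of neurons. Each neuron applies an activation $\varphi:\mathbb R\to\mathbb R$ to an affine function of the inputs and the earlier neurons. The outputs are affine functions of the inputs and the neurons. The identity is always an allowed activation, and neurons with any other activation are called *nonlinear*.

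A generative model with context length $h$ draws

$$
Y_{t+1}=G_t(Y_{t-h+1},\dots,Y_t,\zeta_t),
$$

where $G_t$ is a network, $\zeta_t$ is a fresh standard Gaussian seed of any dimension, and $Y_t=0$ for $t\le0$. This covers Gaussian and mixture heads, flows, and diffusion samplers unrolled over their steps. A point predictor is a model without a seed. The weights are arbitrary real numbers and may depend on $t$ and $T$, which accounts for any positional encoding. We consider two classes.

- In $\mathscr F_N$, each $G_t$ has at most $N$ *parameters*, counting neurons and nonzero weights and biases.
- In $\mathscr N_N$, each $G_t$ has at most $N$ nonlinear neurons. Linear operations are free.

Thus $\mathscr F_N\subset\mathscr N_N$. All our lower bounds hold for the larger class, under one standing assumption.

**Assumption 1.1.** The activations come from a finite set of functions definable in an o-minimal expansion of the real field.

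This allows ReLU, step functions, powers, exp, log, tanh, SiLU and GELU simultaneously (Wilkie, 1996; Speissegger, 1999). Since $4ab=(a+b)^2-(a-b)^2$, it also allows gating, softmax attention and normalization. A transformer of depth $D$ and width $k$ has $O(h^2Dk)$ nonlinear neurons. Some restriction is needed, because there are activations for which networks of fixed size are universal approximators (Maiorov and Pinkus, 1999).

> **Q:** *Given a family of non-ergodic systems, how large must $N$ be for these classes to be stable, and how well can a smaller network do?*

## 2 Contribution

Let $\omega\in[2,3)$ be the infimum of the exponents $\beta$ for which two $d\times d$ matrices can be multiplied with $O(d^\beta)$ additions and multiplications.

**Theorem** (Informal version of Theorem 4.1)**.** *In-context learning of an unknown orthogonal system in $\mathbb R^d$, observed through $d$ parallel trajectories, emerges at $d^{\omega+o(1)}$ parameters. Below this scale, the excess cross-entropy per coordinate and token is $(\frac12-o(1))\log T$, as for a model with no input. Above it, this loss is bounded in $T$, and is $O(\frac{\log h}{h})$ over long horizons.*

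**Theorem** (Informal version of Theorem 5.1)**.** *Every bilinear map gives a family of non-ergodic linear systems for which stable prediction takes exactly as many nonlinear neurons as the border rank of the map. With fewer neurons, the loss per token is an explicit integer multiple of $\frac12\log T$, to leading order.*

Both lower bounds follow from Theorem 3.1, which limits the likelihood of any network through the curvature of the set of noiseless trajectories.

**Remark 2.1.** The value of $\omega$ is unknown, but neither theorem rests on a conjecture. Any architecture that beats chance by a fixed fraction on the first task with $O(d^\beta)$ neurons, for all large $d$, proves that $\omega\le\beta$. The second theorem gives thresholds that are quadratic in the number of inputs, whatever the value of $\omega$.

## 3 Long Horizons Force Exact Computation

In the systems we study, the fluctuations of the state at time $t$ have order $\sqrt t$, while the fresh noise has order one. After rescaling, the context $x$ and the next token $y$ lie within order $\sigma=t^{-1/2}$ of a noiseless trajectory. The next assumption isolates this situation.

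**Assumption 3.1.** The map $\Gamma=(\Gamma_-,\Gamma_+):\mathbb R^l\to\mathbb R^{n_0}\times\mathbb R^n$ is semialgebraic and $C^2$, and $M$ is a fixed matrix. For each $\sigma$ in a subset of $(0,1]$,

$$
x=\Gamma_-(\theta)+\sigma M\xi,\qquad y=\Gamma_+(\theta)+\sigma\chi .
$$

The laws of $(\theta,\xi,\chi)$ may depend on $\sigma$, but they are tight and have uniformly bounded densities. The conditional density of $\chi$ given $(\theta,\xi)$ is at most $1$, and $x$ has a density.

A tuple of real quadratic forms has *border rank at most $N$* if it is a limit of tuples, each contained in the span of $N$ squares of linear forms. This property survives linear substitutions of the variables and linear combinations of the forms. Define $\mu_N(\theta)$ as the largest $m$ for which there are linearly independent $w_1,\dots,w_m\in\mathbb R^{n_0+n}$ such that

$$
w_i^\top D\Gamma(\theta)=0\ \text{ for all }i,\qquad \big(w_i^\top D^2\Gamma(\theta)\big)_{i\le m}\ \text{ has border rank at most }N .
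$$

It counts the normal directions in which $N$ squares can account for the curvature of $\Gamma$.

For a network $G$, let $q_G(\cdot\mid x)$ be the density of the absolutely continuous part of the law of $G(x,\zeta)$.

**Theorem 3.1.** *Impose Assumption 3.1. Suppose that $\mu_N(\theta)\le\mu$ for almost every $\theta$, where $\mu<n$ is an integer. Let $G$ range over networks with at most $N$ nonlinear neurons, and $f$ over such networks without a seed. Then:*

1. *$\sup_G\mathbf E\log q_G(y\mid x)\le(\mu+o(1))\log(1/\sigma)$ as $\sigma\to0$.*
2. *$\inf_\sigma\inf_f\mathbf E\|f(x)-y\|^2>0$.*

In our applications, the true law of $y$ given the task and the whole past is Gaussian with covariance $\sigma^2I_n$. The KL loss on this token, averaged over tasks, is then

$$
n\log\tfrac1\sigma-\tfrac n2(1+\log2\pi)-\mathbf E\log q_G(y\mid x)\ \ge\ (n-\mu-o(1))\log\tfrac1\sigma . \tag{3.1}
$$

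The difficulty is that the weights are unbounded and change with $\sigma$, so we have no bound on the derivatives of $G$. We instead bound the derivatives of a seed that produces the observed token.

*Proof.* Identity neurons can be substituted away. The seed enters through at most $N+n$ linear functionals, so by rotation invariance we may take $\zeta\in\mathbb R^{N+n}$. The networks then form a definable family. The constants below depend neither on the network nor on $\sigma$, and norms of arrays are Euclidean unless marked otherwise.

Let $\mathcal R_m$ be the closed set of $m$-tuples of quadratic forms on $\mathbb R^l$ with border rank at most $N$. Put

$$
\Delta_m(\theta)=\min_{\Omega\Omega^\top=I_m}\ \|\Omega\,D\Gamma(\theta)\|+\operatorname{dist}\big(\Omega\,D^2\Gamma(\theta),\mathcal R_m\big),
$$

where $\Omega\in\mathbb R^{m\times(n_0+n)}$. This function is continuous, and for $\mu<m\le n$ it is positive almost everywhere. Tightness and the density bound give, for such $m$,

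$$
\lim_{\delta\to0}\ \sup_\sigma\ \mathbf P(\Delta_m(\theta)\le\delta)=0 . \tag{3.2}
$$

**Step 1: a pointwise inequality.** Fix $\xi$ and $\chi$, let $\psi$ be $C^2$ near $\theta$, and set

$$
e(\theta)=G\big(\Gamma_-(\theta)+\sigma M\xi,\ \psi(\theta)\big)-\Gamma_+(\theta)-\sigma\chi .
$$

Suppose that $(x,\psi(\theta))$ is a regular input in the sense of Lemma A.1, and write $G_x,G_\zeta$ for the Jacobians there. We claim that for every $U\in\mathbb R^{m\times n}$ with orthonormal rows,

$$
\Delta_m(\theta)\le\|De\|+\|D^2e\|+\|UG_\zeta\|_{\rm op}\big(\|D\psi\|+\|D^2\psi\|\big). \tag{3.3}
$$

Indeed, put $\Omega=U[-G_x,\ I]$ and $L=(D\Gamma_-,D\psi)$. The chain rule gives

$$
\Omega\,D\Gamma=UG_\zeta D\psi-U\,De,\qquad
\Omega\,D^2\Gamma=UG_\zeta D^2\psi-U\,D^2e+U\,D^2G[L\,\cdot\,,L\,\cdot\,].
$$

The last term belongs to $\mathcal R_m$ by Lemma A.1. Since $\Omega\Omega^\top\succeq I$, multiplication by $(\Omega\Omega^\top)^{-1/2}$ is a contraction. It makes the rows of $\Omega$ orthonormal and preserves $\mathcal R_m$. This proves (3.3).

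**Step 2: the second claim.** Suppose that $e=f(x)-y$ satisfies $\mathbf E\|e\|^2\le\delta^2/4$. Then $\|e\|<\delta$ with probability at least $3/4$. Apply Lemma A.2 with $\eta=1/4$ to the bounded definable family $\delta^{-1}e\,\mathbf 1\{\|e\|<\delta\}$. As $x$ is almost surely regular, we get $\|De\|+\|D^2e\|\le K\delta$ with probability at least $1/2$.

Taking $U=I_n$ in (3.3) yields $\mathbf P(\Delta_n(\theta)\le K\delta)\ge1/2$. By (3.2), $\delta$ is bounded away from zero.

**Step 3: where the likelihood can be large.** Fix $\varepsilon>0$, and put

$$
R=\log(1/\sigma),\qquad\tau=\sigma^{\mu+\varepsilon},\qquad J=\det(G_\zeta G_\zeta^\top)^{1/2}.
$$

For almost every $x$, the input $(x,\zeta)$ is regular for almost every $\zeta$. Split these seeds into three groups.

- Seeds with $\|\zeta\|>R$ contribute a density $q'$ with $\mathbf E\,q'(y\mid x)\le\sigma^{-n}\mathbf P(\|\zeta\|>R)\to0$. Hence $q'(y\mid x)\le1$ with probability $1-o(1)$.
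- Seeds with $\|\zeta\|\le R$ and $J>\tau$ contribute a density of at most $C/\tau$, by Lemma A.3.
- The remaining seeds contribute nothing, almost surely, outside the event

$$
\mathcal E=\big\{(\theta,\xi,\chi):\ y=G(x,\zeta)\text{ for some }\zeta\text{ with }(x,\zeta)\text{ regular},\ \|\zeta\|\le R,\ J\le\tau\big\}.
$$

Thus $q_G(y\mid x)\le1+C/\tau$ outside an event $\mathcal B$ of probability at most $\mathbf P(\mathcal E)+o(1)$. We also have $\mathbf E\,q_G(y\mid x)\le\sigma^{-n}$. Jensen's inequality on $\mathcal B$ therefore gives

$$
\mathbf E\log q_G(y\mid x)\le\log(1+C/\tau)+\mathbf P(\mathcal B)\,n\log(1/\sigma)+1 .
$$

Since $\varepsilon$ is arbitrary, it remains to show that $\mathbf P(\mathcal E)\to0$ uniformly in $G$.

**Step 4: the event $\mathcal E$ is rare.** Regard the weights and $\sigma,R,\tau$ as free parameters. Then the sets $\mathcal E$ form a definable family. By definable choice, there is a definable family of maps $\Psi(\theta,\xi,\chi)$ that select a witnessing seed on $\mathcal E$ and vanish elsewhere.

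Fix $\eta>0$ and apply Lemma A.2 to $\Psi/R$. The boundary of $\mathcal E$ is null. So, apart from a set of probability $\eta$, every point of $\mathcal E$ is an interior point near which $\Psi$ is $C^2$ and at which $\|D\Psi\|+\|D^2\Psi\|\le KR$. Near such a point,

$$
G\big(\Gamma_-(\theta)+\sigma M\xi,\ \Psi(\theta,\xi,\chi)\big)=\Gamma_+(\theta)+\sigma\chi . \tag{3.4}
$$

Differentiating in $\chi$ gives $G_\zeta D_\chi\Psi=\sigma I_n$. Hence the singular values $s_1\le\dots\le s_n$ of $G_\zeta$ are all at least $\sigma/(KR)$. Their product is $J\le\sigma^{\mu+\varepsilon}$, so

$$
s_{\mu+1}^{\,n-\mu}\le\sigma^\varepsilon(KR)^\mu .
$$

Let the rows of $U$ be left singular vectors for $s_1,\dots,s_{\mu+1}$, and take $\psi=\Psi(\cdot,\xi,\chi)$. By (3.4), $e$ vanishes near $\theta$. Inequality (3.3) becomes

$$
\Delta_{\mu+1}(\theta)\le KR\,\big(\sigma^\varepsilon(KR)^\mu\big)^{1/(n-\mu)} .
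$$

The right side tends to zero with $\sigma$. By (3.2), $\sup_G\mathbf P(\mathcal E)\le\eta+o(1)$, and $\eta$ was arbitrary. ∎

**Remark 3.1.** Piecewise affine neurons contribute no squares in Lemma A.1. All our lower bounds therefore remain true if any fixed number of ReLU or step neurons is added without being counted in $N$.

## 4 The Threshold in Fully Observed Systems

Let the tokens be the matrices $X_t\in\mathbb R^{d\times d}$ generated by

$$
X_{t+1}=AX_t+W_{t+1},\qquad X_1=W_1, \tag{4.1}
$$

where the $W_t$ have independent standard Gaussian entries. The columns are $d$ independent trajectories of one system. Equivalently, this is the fully observed model of Ziemann et al. with transition matrix $I_d\otimes A$. Let $\mathscr P_d$ be the family of these laws as $A$ ranges over the orthogonal group.

For every $A$, the entries of $X_t$ are independent with variance $t$. The model that ignores its context and draws from this marginal has KL risk

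$$
\mathsf K_T^{\rm chance}=\frac{d^2}2\sum_{t=1}^T\log t\sim\frac{d^2}{2}\,T\log T .
$$

If $A$ is replaced by $\rho A$ with $0\le\rho<1$, the same strategy loses at most $\frac{d^2}2\log\frac1{1-\rho^2}$ per token. The ergodic version of the task is thus stable with no neurons at all.

**Theorem 4.1.** *Let $h\ge2$ and $d\ge4h+2$, and put*

$$
N_0=\frac{d^\omega}{32(h+1)(1+\log d)} .
$$

1. *If $N<N_0$, then*
$$
\liminf_{T\to\infty}\frac{\mathsf K_T(\mathscr N_N,\mathscr P_d)}{\mathsf K_T^{\rm chance}}\ge1-\frac N{N_0},\qquad\liminf_{T\to\infty}\frac{\ell_T(\mathscr N_N,\mathscr P_d)}{T^2}>0 .
$$
2. *Suppose that the activations include $s\mapsto s^2$ and $s\mapsto s^{-1/2}$ (for $s>0$). For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, if $N\ge C_\varepsilon h\,d^{\omega+\varepsilon}$, then for all $T$,*
$$
\mathsf K_T(\mathscr F_N,\mathscr P_d)\le d^2(2+\log h)\Big(\frac T{h-1}+2\Big).
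$$
*If also $h\ge3$, then $\ell_T(\mathscr F_N,\mathscr P_d)\le C_dT$, where $C_d$ depends only on $d$.*

Take $N=d^\beta$, with $h$ fixed or $h=d^{o(1)}$, and let first $T$ and then $d$ tend to infinity. The best loss in $\mathscr N_N$, relative to chance, tends to $1$ for $\beta<\omega$ and to $0$ for $\beta>\omega$. On a logarithmic size axis, the cross-entropy itself is a step function.

The two activations in the second part are those from which gates and normalization layers are built, and the weights used there do not depend on $T$. By Remark 3.1, pure ReLU networks of any fixed size stay at chance.

The proof uses the usual border rank of complex bilinear forms. We call it *bilinear border rank*. It is defined as in Section 3, with squares replaced by products of a linear form in each argument. We need the following facts (Bürgisser et al., 1997, Chapters 15 and 20).

- The tuples of bilinear border rank at most $N$ form a Zariski closed set.
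- Bilinear border rank is subadditive, and does not increase under linear substitutions or linear combinations.
- The entries of the product of two $d\times d$ matrices have bilinear border rank at least $d^\omega$ (Bini, 1980). The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

*Proof of the first part.* We bound the average risk over a random task. Draw a skew-symmetric matrix $\alpha$ with independent standard Gaussian entries above the diagonal, and set $A=(I-\alpha)^{-1}(I+\alpha)$. This is a rational chart of an open subset of $SO(d)$, and $A$ almost surely has distinct eigenvalues.

Fix $t>h$, and put $s=t-h$, $\sigma=s^{-1/2}$ and $X=\sigma AX_s$. The matrix $X$ is standard Gaussian and independent of $\alpha$. For $j=0,\dots,h$,

$$
\sigma X_{s+1+j}=A^jX+\sigma\sum_{i=0}^jA^{j-i}W_{s+1+i}.
$$

The blocks $j<h$ are the rescaled context, and the block $j=h$ is the rescaled next token. Given $\alpha$, the noise sums are a volume-preserving linear image of a standard Gaussian vector. Thus Assumption 3.1 holds with

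$$
\theta=(\alpha,X),\qquad\Gamma(\theta)=(X,AX,\dots,A^hX),\qquad M=I,\qquad n=d^2 .
$$

The rescaling is absorbed into the weights.

We now bound $m=\mu_N(\theta)$, assuming $m\ge1$, at a point where $A=V\Lambda V^{-1}$ has distinct eigenvalues $\lambda_1,\dots,\lambda_d$. Let $\mathcal U$ be the span of $m$ vectors as in the definition of $\mu_N$. Write its elements as $w=(w_0,\dots,w_h)$ with $w_j\in\mathbb R^{d\times d}$.

For small $H$ and small skew-symmetric $K$, move $(A,X)$ to $(e^KAe^{-K},\,e^K(X+H))$. This moves $\Gamma$ to $(e^KA^j(X+H))_j$. Because $w^\top D\Gamma=0$, the Hessian of $w^\top\Gamma$ in $(K,H)$ arises from $w^\top D^2\Gamma$ by a linear substitution. Its mixed part is

$$
\beta_w(K,H)=\sum_{j=0}^h\operatorname{tr}(w_j^\top KA^jH).
$$

The mixed part of the square of a linear form is a single product. Hence the forms $\beta_w$, $w\in\mathcal U$, have bilinear border rank at most $N$.

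Complexify, and substitute $E=V^\top KV$, $F=V^{-1}H$ and $w(z)=\sum_jV^{-1}w_jz^j$. Then $E$ is an arbitrary complex skew-symmetric matrix, $F$ is arbitrary, and

$$
\beta_w=\sum_{a,b,c}w_{ac}(\lambda_b)\,E_{ab}F_{bc}. \tag{4.2}
$$

Split $\{1,\dots,d\}$ into two parts of size at least $\lfloor d/2\rfloor$. For one part $\mathcal I$, the restrictions of the matrices $w(z)$ to the rows in $\mathcal I$ form a space of dimension at least $m/2$. Call the other part $\mathcal J$. Set $F$ to zero outside the rows in $\mathcal J$, and set $E$ to zero outside the blocks $\mathcal I\times\mathcal J$ and $\mathcal J\times\mathcal I$. Now (4.2) runs over $a\in\mathcal I$ and $b\in\mathcal J$, and all its variables are unconstrained.

We have $p:=|\mathcal J|-h\ge d/4$. By Lemma A.4, the product of an $a\times p$ matrix and a $p\times c$ matrix has bilinear border rank at most $N$, for some $a,c\le d$ with

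$$
ac\ge\frac m{2(h+1)(1+\log d)} .
$$

A product of $d\times d$ matrices splits into $\lceil d/a\rceil\lceil d/p\rceil\lceil d/c\rceil\le16d^2/(ac)$ products of this shape. Hence $d^\omega\le16d^2N/(ac)$, which gives

$$
\mu_N(\theta)\le d^2N/N_0 .
$$

Apply Theorem 3.1 with $\mu=\lfloor d^2N/N_0\rfloor$. Summing (3.1) over $t$ with the chain rule for KL proves the first inequality. The second claim of that theorem gives $\mathbf E\|X_{t+1}-\hat X_{t+1}\|_F^2\ge c_0(t-h)$ for some $c_0>0$. Subtracting the noise variance $d^2$ and summing proves the second inequality. ∎

*Proof of the second part.* We run Bayesian linear regression inside the window, with independent standard Gaussian priors on the entries of $A$. For a window $X_s,\dots,X_t$, let

$$
Z=[X_s,\dots,X_{t-1}],\quad Z_+=[X_{s+1},\dots,X_t],\quad S=I+ZZ^\top=LL^\top,\quad\hat A=Z_+Z^\top S^{-1}, \tag{4.3}
$$

where $L$ is the Cholesky factor. Under the posterior, the rows of $A$ are independent Gaussians with means given by $\hat A$ and covariance $S^{-1}$. With standard Gaussian seeds $\zeta,\zeta'\in\mathbb R^{d\times d}$, a draw from the predictive law is

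$$
\big(Z_+(L^{-1}Z)^\top+\zeta\big)L^{-1}X_t+\zeta' . \tag{4.4}
$$

*Size.* Gram–Schmidt orthonormalization of the rows of $[I,Z]$ returns $[L^{-1},L^{-1}Z]$. Perform it recursively: orthonormalize the first half of the rows, subtract their span from the second half, and orthonormalize the result.

For $k$ rows of length at most $hd$, the subtraction takes $O(hd/k)$ products of $k\times k$ matrices. The level of the recursion with blocks of about $k$ rows therefore costs $O(hd^2k^{\omega+\varepsilon-2})$ operations. These costs sum geometrically to $O(hd^{\omega+\varepsilon})$. The $d$ normalizations cost $O(hd^2)$, and they act on nonzero vectors because $[I,Z]$ has full row rank. The products in (4.4) cost $O(hd^{\omega+\varepsilon})$. Each operation takes $O(1)$ parameters.

*Risk.* Draw $X_1$ and $X_2$ from their marginals, at a cost of $\frac{d^2}2\log2$. Afterwards use blocks starting at $s=1,h,2h-1,\dots$. Block $s$ predicts $X_{s+2},\dots,X_{s+h}$ by (4.4), always with the window that begins at $X_s$. These windows have length at most $h$.

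Put

$$
S_1=I+X_sX_s^\top,\qquad S_h=I+\sum_{j=0}^{h-1}X_{s+j}X_{s+j}^\top,\qquad\hat A_1=X_{s+1}X_s^\top S_1^{-1}.
$$

The product of the predictive densities in the block is the likelihood of a matrix $A'$, averaged over the posterior given $(X_s,X_{s+1})$. Its ratio to the true likelihood is a Gaussian integral in $A'-A$ with quadratic part $S_h$. Dropping the linear term in the exponent can only decrease this integral. The ratio is therefore at least

$$
\Big(\frac{\det S_1}{\det S_h}\Big)^{d/2}\exp\Big(-\tfrac12\big\|(\hat A_1-A)S_1^{1/2}\big\|_F^2\Big).
$$

Since $\hat A_1-A=(W_{s+1}X_s^\top-A)S_1^{-1}$, the squared norm has mean $\operatorname{tr}S_1^{-1}+d\operatorname{tr}(I-S_1^{-1})\le d^2$ given $X_s$.

By Jensen's inequality, $\mathbf E\log\det S_h\le d\log(dsh^2)$. The determinant of $X_sX_s^\top/s$ is distributed as a product of independent $\chi_i^2$ variables, $i\le d$. By concavity, $\mathbf E\log\chi_i^2\ge\log i+\mathbf E\log\chi_1^2\ge\log i-2$. Hence $\mathbf E\log\det S_1\ge d(\log(ds)-3)$.

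The KL cost of a block is thus at most $d^2(2+\log h)$, and an incomplete last block costs no more. There are at most $T/(h-1)+1$ blocks, which proves the bound on $\mathsf K_T$.

For $\ell_T$, predict zero for the first three tokens and $\hat AX_t$ afterwards, with the window $X_{t-2},X_{t-1},X_t$. Lemma A.5 bounds the error uniformly in $t$ and $A$. ∎

## 5 Hidden States and the Exact Loss Curve

Theorem 4.1 locates the threshold up to a factor $d^{o(1)}$. We next give systems on which Theorem 3.1 is exact at every model size.

Fix $h\ge1$ and a bilinear map $B:\mathbb R^{r_1}\times\mathbb R^{r_2}\to\mathbb R^r$. A task is a vector $\alpha\in[-1,1]^{r_1}$. The tokens $Y_t=(v_t,p_t,z_t)$ vanish for $t\le0$ and obey

$$
v_{t+1}=v_t+\alpha+W^v_{t+1},\qquad p_{t+1}=p_t+W^p_{t+1},\qquad z_{t+1}=-z_{t+1-h}+B(\alpha,p_t)+W^z_{t+1}, \tag{5.1}
$$

with independent standard Gaussian noises. Call this family $\mathscr P_B$. Each task is a linear state space model whose hidden coordinates are the delayed values of $z$ and a constant that carries the drift. All eigenvalues lie on the unit circle. The transition matrix is affine in $\alpha$, so $B$ acts as a representation shared by the tasks.

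View $u^\top B$, for $u\in\mathbb R^r$, as a quadratic form on $\mathbb R^{r_1+r_2}$. Let $m_B(N)$ be the largest number of linearly independent vectors $u$ whose forms jointly have border rank at most $N$. Let $\underline R(B)$ be the border rank of the full tuple, that is, the least $N$ with $m_B(N)=r$.

**Theorem 5.1.** *Suppose that some activation is bounded in absolute value by a polynomial and is not piecewise affine. Then, with context length $h$ and for every $N\ge0$,*

$$
\lim_{T\to\infty}\frac{\mathsf K_T(\mathscr N_N,\mathscr P_B)}{\frac12T\log T}=r-m_B(N).
$$

*For either risk, $\mathscr N_N$ is stable if and only if $N\ge\underline R(B)$.*

One hidden layer attains this curve, and neither depth nor further activations improve it. Two examples show its range.

- If $B(\alpha,p)=\langle\alpha,p\rangle$ on $\mathbb R^k\times\mathbb R^k$, there is a single form, of rank $2k$. To leading order, $2k-1$ neurons do no better than none, while $2k$ neurons are stable.
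- If $r_1=r_2=r=k$, then $k^2/3\le\underline R(B)\le2k^2$ for almost every $B$. For the upper bound, compute each product $\alpha_ip_j$ with two squares. For the lower bound, the tuples of border rank at most $N$ form a semialgebraic set of dimension at most $3kN$, while $B$ ranges over $k^3$ dimensions. Stability thus takes order $k^2$ nonlinear neurons, although a task has $k$ unknowns and the context has $3hk$ entries.

*Proof.* For the lower bounds, draw $\alpha$ uniformly. Fix $t\ge2h$, and put $\sigma=t^{-1/2}$, $\hat\alpha=v_t/t$ and $\hat p=\sigma p_t$. Then $\hat\alpha=\alpha+\sigma\nu$, where $\nu$ and $\hat p$ are independent standard Gaussian vectors, and

$$
y:=\sigma(z_{t+1}+z_{t+1-h})=B(\hat\alpha,\hat p)+\sigma\chi,\qquad\chi=W^z_{t+1}-B(\nu,\hat p).
$$

Let $\theta$ consist of $\hat\alpha$, $\hat p$, the last $h-1$ increments of $v$ and of $p$, and $\sigma z_{t-h+1},\dots,\sigma z_t$. It is an invertible linear image of the context. We check Assumption 3.1 with $x=\theta$, $\Gamma(\theta)=(\theta,B(\hat\alpha,\hat p))$, $n=r$, $M=0$ and a dummy Gaussian $\xi$.

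Unrolling (5.1) expresses $z_t$ through the alternating sum $\sum_i(-1)^ip_{t-1-ih}$. Each increment of $p$ has coefficient $0$ or $1$ in this sum. So $\mathbf E\|z_t\|^2=O(t)$, and the laws of $(\theta,\chi)$ are tight.

The vector formed by $\alpha$ and the last $h-1$ increments of $v$ has a bounded density and is independent of the earlier noise. Given that noise, passing from $\alpha$ to $\hat\alpha$ is an affine change of variables with determinant $((t-h+1)/t)^{r_1}\ge2^{-r_1}$. Given the last $h-1$ increments of $p$, the vector $\hat p$ is Gaussian with covariance at least $I/2$. Given $\alpha$ and the processes $v$ and $p$, the $h$ vectors $\sigma z_j$ are independent Gaussians with covariance at least $I/(2h)$. So $\theta$ has a uniformly bounded density. The fresh noise $W^z_{t+1}$ bounds the conditional density of $\chi$ by $1$.

The normal vectors of $\Gamma$ are $w=(-D\Gamma_+^\top u,\,u)$ for $u\in\mathbb R^r$, and $w^\top D^2\Gamma$ is the form $2u^\top B$. Hence $\mu_N(\theta)=m_B(N)$ for all $\theta$. Discarding the outputs for $v$ and $p$ can only reduce either risk, and our linear changes of input and output cost no nonlinear neurons. If $m_B(N)<r$, Theorem 3.1 and (3.1) give

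$$
\mathsf K_T\ge\big(r-m_B(N)-o(1)\big)\tfrac12T\log T,\qquad\liminf_{T\to\infty}T^{-2}\ell_T>0 .
$$

For the upper bounds, put $m=m_B(N)$. Rotate $\mathbb R^r$ so that the first $m$ components $B_{1:m}$ have border rank at most $N$. The given activation $\varphi$ is $C^2$ near some point $b$ with $\varphi''(b)\ne0$. As $\delta\to0$,

$$
\frac{2\big(\varphi(b+\delta s)-\varphi(b)-\delta\varphi'(b)s\big)}{\delta^2\varphi''(b)}\longrightarrow s^2
$$

locally uniformly, with a polynomial bound that is uniform over $\delta\le1$. The left side uses one nonlinear neuron. First approximate $B_{1:m}$ by combinations of $N$ squares, and then approximate each square. For each $t\ge1$ this gives a network $f_t$ with $N$ nonlinear neurons such that

$$
\sup_\alpha\mathbf E\|f_t-B_{1:m}(\hat\alpha,p_t)\|^2\le1 .
$$

Moreover, $\mathbf E\|B(\hat\alpha-\alpha,p_t)\|^2=\mathbf E\|B(\nu,\hat p)\|^2=O(1)$.

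Predict the next token by a Gaussian with mean $(v_t,\ p_t,\ -z_{t+1-h}+(f_t,0))$. Use variance $t$ in the last $r-m$ coordinates and variance $1$ elsewhere. Each of the former has mean squared error $O(t)$ and costs $\frac12\log t+O(1)$. Each of the latter costs $O(1)$. Hence $\mathsf K_T\le(r-m)\frac12T\log T+O(T)$. When $m=r$, the same mean gives $\ell_T=O(T)$. ∎

## 6 Discussion

Our results confirm, for nonlinear models that learn in context, the mechanism proposed by Ziemann et al. (2024). Without ergodicity the signal outgrows the noise, and an approximation of fixed relative accuracy saves only a bounded part of a diverging loss. What remains is the ability to compute exactly in the limit, and this has a discrete cost. The jump occurs in the cross-entropy, so it does not come from a discontinuous metric of the kind discussed by Schaeffer et al. (2023). Arora and Goyal (2023) derive emergence from an assumed scaling law, and Michaud et al. (2023) postulate that skills come in discrete quanta. In Theorem 5.1, both the law and the quanta are derived.

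The closest lower bounds we know for dynamical prediction concern restricted models. Ran-Milo et al. (2026) relate the number of learnable parameters to the number of unstable or otherwise exceptional modes, with a lower bound for fixed families of filters. Cole et al. (2025) construct deep linear transformers that learn stable systems in context, and prove a lower bound for one layer. Goel and Bartlett (2024) approximate a given Kalman filter by attention.

Several ingredients are borrowed. Extracting the quadratic part of a circuit is the idea of Strassen (1973), which Saha et al. (2026) use for exact circuits with exponential gates. Rolnick and Tegmark (2018) study how many neurons approximate a polynomial to arbitrary precision, with rank-type lower bounds for shallow networks. O-minimality entered the theory of neural networks through Macintyre and Sontag (1993), and Lemma A.2 is a standard type of estimate (Yomdin and Comte, 2004). Lemma A.4 draws on partial matrix multiplication (Schönhage, 1981) and on the use of Borel-fixed points for border rank (Landsberg and Michałek, 2017). The upper bound in Theorem 4.1 combines fast orthogonalization (see Demmel et al., 2007) with the usual regret bound for Bayesian regression (Kakade and Ng, 2004). The new step is Theorem 3.1. It passes from the average likelihood of a randomized network on noisy data to border rank, with no restriction on depth or weights.

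Three questions remain open. First, our lower bounds let $T$ grow at fixed model size, and do not say how long the horizon must be for the transition to become visible. Second, they assume a finite context, and do not cover recurrent models that spread their work over time. Third, our upper bounds concern representation in real arithmetic. We do not know at what size gradient descent finds a stable predictor.

## Appendix A: Auxiliary Lemmata

A set or function is *definable* if it is described by a first-order formula over the reals using arithmetic, order, real constants and the activations. A *definable family* is obtained by varying finitely many real parameters in one formula. Assumption 1.1 has the following standard consequences (van den Dries, 1998, Chapters 3, 4, 6 and 7).

- A definable set has null boundary. A definable function is $C^2$ outside a closed definable null set, which is finite in one variable.
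- In a definable family of sets, the number of connected components is uniformly bounded. In a definable family of functions of one variable, each member is $C^1$ and monotone between a uniformly bounded number of breakpoints.
- From a definable family of nonempty sets, one can choose a point of each set by a definable function of the parameters.

**Lemma A.1.** *A network with $N$ nonlinear neurons is $C^2$ on an open set of inputs, called regular. This set has null complement and is definable uniformly in the weights. At each regular input, the Hessians of all outputs lie in the span of the same $N$ squares of linear forms. Piecewise affine neurons contribute no square.*

*Proof.* Write neuron $i$ as $\varphi_i(g_i)$, and let $\Sigma_i$ be the finite set of points near which $\varphi_i$ is not $C^2$. Call an input regular if it lies on the boundary of none of the sets $\{g_i\in\Sigma_i\}$.

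Argue by induction on $i$ near a regular input. The function $g_i$ is $C^2$ there. If its values lie in $\Sigma_i$, then it is locally constant, and so is the neuron. Otherwise

$$
D^2\big(\varphi_i(g_i)\big)=\varphi_i''(g_i)\,(Dg_i)^2+\varphi_i'(g_i)\,D^2g_i ,
$$

and $D^2g_i$ is a linear combination of Hessians of earlier neurons. So each neuron adds at most the one square $(Dg_i)^2$, and adds none if $\varphi_i''=0$. ∎

**Lemma A.2.** *Consider a definable family of maps $\psi$ on $\mathbb R^k$ with $\|\psi\|\le1$, and a tight family of laws on $\mathbb R^k$ with uniformly bounded densities. For every $\eta>0$ there is $K$ such that, for each map and each law, with probability at least $1-\eta$ the map is $C^2$ near the random point and $\|D\psi\|+\|D^2\psi\|\le K$ at that point.*

*Proof.* It suffices to treat scalar maps and Lebesgue measure on a fixed cube. On each line parallel to an axis, $\psi$ has a bounded number of monotone pieces, each of variation at most $2$. By Fubini's theorem, $\int|\partial_i\psi|\le C$. By Markov's inequality, $|\partial_i\psi|<K_1$ outside a set of measure $C/K_1$.

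Apply the same argument to $K_1^{-1}\partial_i\psi\,\mathbf 1\{|\partial_i\psi|<K_1\}$, set to zero where $\psi$ is not $C^2$. This is again a bounded definable family. It agrees with $K_1^{-1}\partial_i\psi$ near every $C^2$ point at which $|\partial_i\psi|<K_1$. This bounds the second derivatives outside a further set of arbitrarily small measure. ∎

**Lemma A.3.** *Consider a definable family of networks $G(x,\zeta)\in\mathbb R^n$ with seeds in $\mathbb R^k$, $k\ge n$. There is $C$ such that, for every member, every $x$ and every $\tau>0$, the standard Gaussian measure restricted to $\{\zeta:(x,\zeta)\text{ regular},\ J>\tau\}$ is mapped by $G(x,\cdot)$ to a measure with density at most $C/\tau$.*

*Proof.* By the Cauchy–Binet formula, at each such seed some $n\times n$ minor of $G_\zeta$ exceeds $\binom kn^{-1/2}\tau$ in absolute value. Treat each choice of minor separately, and fix the other $k-n$ coordinates of the seed.

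The preimages of a point $y$ at which this minor is nonzero are isolated. They form a member of a definable family, so their number is uniformly bounded. The change of variables formula bounds the density at $y$ by $C/\tau$. Now integrate over the fixed coordinates and sum over the minors. ∎

**Lemma A.4.** *Let $\lambda_1,\dots,\lambda_{p+h}$ be distinct complex numbers, with $p\ge1$. Let $\mathcal U$ be an $m$-dimensional space, $m\ge1$, of $d'\times d$ matrices whose entries are complex polynomials of degree at most $h$, where $d'\le d$. Suppose that the forms*

$$
\sum_{a,b,c}w_{ac}(\lambda_b)E_{ab}F_{bc},\qquad w\in\mathcal U,
$$

*have bilinear border rank at most $N$. Then so does the product of an $a\times p$ matrix and a $p\times c$ matrix, for some $a,c\le d$ with $ac\ge m/\big((h+1)(1+\log d)\big)$.*

*Proof.* The $m$-dimensional spaces satisfying the hypothesis form a nonempty Zariski closed subset of a Grassmannian. This subset is invariant under $w\mapsto g_1wg_2^\top$ for invertible $g_1,g_2$, since that map amounts to the substitution $(E,F)\mapsto(g_1^\top E,Fg_2)$.

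A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point (Borel, 1991, Theorem 10.4). We may therefore assume that $\mathcal U$ is invariant under all pairs of invertible upper triangular matrices.

Invariance under the diagonal pairs shows that $\mathcal U$ is the direct sum, over positions $(a,c)$, of spaces $\mathcal U_{ac}$ of polynomials placed in that position alone. Invariance under the triangular pairs gives $\mathcal U_{ac}\subset\mathcal U_{a'c'}$ whenever $a'\le a$ and $c'\le c$.

Each $\mathcal U_{ac}$ has dimension at most $h+1$, so at least $m/(h+1)$ of them are nonzero. Among these positions, choose $(a,c)$ with $ac$ maximal. Row $i$ has at most $ac/i$ nonzero positions, and so $m/(h+1)\le ac\,(1+\log d)$.

Take a nonzero $\pi\in\mathcal U_{ac}$. Our forms then include $\sum_b\pi(\lambda_b)E_{a'b}F_{bc'}$ for all $a'\le a$ and $c'\le c$. At least $p$ of the numbers $\pi(\lambda_b)$ are nonzero. Keep $p$ such indices, set the other variables to zero, and rescale the columns of $E$. ∎

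**Lemma A.5.** *In model (4.1) with $d\ge2$, let $\hat A$ be given by (4.3) for the window $X_{t-2},X_{t-1},X_t$. Then $\mathbf E\|(\hat A-A)X_t\|_F^2\le C_d$ for all $t\ge3$ and all orthogonal $A$.*

*Proof.* Put $\gamma=\sqrt d+\|W_{t-1}\|_F+\|W_t\|_F$. We have $\hat A-A=[-A,W_{t-1},W_t]\,[I,Z]^\top S^{-1}$, and $[I,Z]^\top S^{-1/2}$ has orthonormal columns. Therefore

$$
\|(\hat A-A)X_t\|_F\le\gamma\,\|S^{-1/2}X_t\|_{\rm op}.
$$

Fix a unit vector $v$, and let $\delta=\max_{j=1,2}\|X_t^\top A^jv\|$. The vector $X_t^\top A^jv$ differs from $X_{t-j}^\top v$ by at most $\|W_{t-1}\|_F+\|W_t\|_F$. Since $v^\top Sv\ge1$, it follows that $\delta\le\gamma\,(v^\top Sv)^{1/2}$.

Let $s_1\le s_2$ be the two smallest singular values of $X_t$, and let $u$ be a unit left singular vector for $s_1$. The components of $Av$ and $A^2v$ orthogonal to $u$ have norm at most $\delta/s_2$. So each of these unit vectors is within $\sqrt2\,\delta/s_2$ of $u$ or of $-u$. For a suitable sign,

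$$
\|v\pm Av\|=\|Av\pm A^2v\|\le3\delta/s_2 .
$$

Hence $\|X_t^\top v\|\le\delta+3\delta\|X_t\|_{\rm op}/s_2$. As $v$ was arbitrary,

$$
\|S^{-1/2}X_t\|_{\rm op}\le4\gamma\,\|X_t\|_{\rm op}/s_2 .
$$

The ratio $\|X_t\|_{\rm op}/s_2$ is scale invariant, so its law is that for a standard Gaussian matrix. The singular values of such a matrix have joint density proportional to $\prod_{i<j}|s_i^2-s_j^2|\exp(-\frac12\sum_is_i^2)$. This gives $\mathbf P(s_2\le\eta)=O(\eta^4)$, so $1/s_2$ has a finite third moment. The operator norm and $\gamma$ have moments of all orders, and Hölder's inequality completes the proof. ∎
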